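\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ep}{\epsilon}
\newcommand{\G}{\mathscr{G}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Evolutionary games on the lattice with empty sites: \\ coexistence and phase structure under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"oppl, Lanchier and Mercer introduced a two-strategy evolutionary game built on the multitype contact process, so that sites can be empty. We study this model for every supercritical natural birth rate, when the payoff matrix is a small multiple of a fixed matrix and the initial law is a product measure. In dimensions $d\ge3$, the rescaled process converges to a reaction-diffusion equation whose reaction term is the replicator equation of a modified game. Except in boundary cases, two linear forms in the payoffs decide whether the strategies coexist and, if not, which one dies out. In dimension two, we obtain such a limit when $a_{11}=a_{22}$ and $a_{12}=a_{21}$, and prove coexistence when in addition $a_{11}<a_{12}$. In dimension one, no choice of parameters gives coexistence from a translation-invariant initial law. The main tools are the reproductive values of the contact process and a block construction that does not require a finite range of dependence.
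\end{abstract}

\section{Introduction}

Evolutionary game theory, which goes back to Maynard Smith and Price~\cite{MP}, treats payoffs as rates of reproduction. Let $a_{ij}$ be the payoff of strategy $i$ against strategy $j$. In a well-mixed population with two strategies, the frequency $u$ of strategy~1 obeys the replicator equation
$$u'=u(1-u)\big[(a_{12}-a_{22})(1-u)-(a_{21}-a_{11})u\big].$$
The two differences of payoffs are the growth rates of the two strategies when rare. Their signs determine whether there is coexistence, dominance or bistability. A basic problem is to find what replaces this classification when the interactions are local.

When every site of $\Z^d$ carries one player and selection is weak, the process is a perturbation of the voter model. For $d\ge3$, Cox, Durrett and Perkins~\cite{CDP} proved that such perturbations converge to reaction-diffusion equations, and deduced criteria for coexistence and extinction. For games, the reaction term is a replicator equation with a modified matrix~\cite{D14}, as pair approximations had suggested~\cite{ON}. Dimension two is more delicate because the voter model clusters. There, Cox, Merle and Perkins~\cite{CMP} proved coexistence for the Lotka-Volterra model. All these proofs use that the ancestral lineages of the voter model are coalescing random walks.

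When sites can be empty, a birth changes the number of players, and the lineages move in a fluctuating pattern of vacancies that the payoffs themselves modify. Biologists have studied such models by moment closure, see for instance~\cite{BR,LG}. K\"oppl, Lanchier and Mercer~\cite{KLM} proposed to build the rigorous theory on Neuhauser's multitype contact process~\cite{N}. They found conditions under which one strategy wins. These require an extreme value of $a_{11}$ or $a_{22}$, or payoffs whose signs all favor the same strategy, or a single interface in dimension one. Their planar simulations also show coexistence, for example when $a_{11}=a_{22}<0=a_{12}=a_{21}$, but none of their theorems gives coexistence.

This paper develops the weak selection theory of their model. It applies to nearest neighbor interactions, without stirring, at every supercritical birth rate. The process is therefore not close to a voter model, and most sites may be empty.

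\section{Model description and main results}

The state at time $t$ is $\xi_t:\Z^d\to\{0,1,2\}$, where 0 means empty. Each player dies at rate one. A player at $x$ gives birth onto each empty neighbor at rate
\begin{equation}\label{model}
\frac{\lambda}{2d}\exp\bigg(\frac{w}{2d}\sum_{z\sim x}a_{\xi(x)\xi(z)}\bigg),\qquad\hbox{where } a_{10}=a_{20}=0,
\end{equation}
and the offspring inherits its strategy. This is the process of~\cite{KLM} with payoff matrix $wA$. We fix $A=(a_{ij})$ and take the strength of selection $w>0$ small. The case $w=0$ is the \emph{neutral} process, whose occupied sites form a contact process. Let $\lambda_c$ be the critical value of the contact process and $\rho=\rho(\lambda)$ its equilibrium density.

As in~\cite{KLM}, a strategy \emph{wins} if its density stays bounded away from zero while the density of the other tends to zero. We say that the strategies \emph{coexist} if, for some finite ball $B$,
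$$\liminf_{t\to\infty}P(B\hbox{ contains players of both types at time }t)>0.$$
This is stronger than survival of both strategies, because it excludes clustering.

Our first three theorems are proved under the assumption
\begin{equation}\label{H}
\lambda>\lambda_c\quad\hbox{and}\quad\big(d\ge3,\quad\hbox{or}\quad d=2,\ a_{11}=a_{22},\ a_{12}=a_{21}\big).
\end{equation}
They involve constants that depend only on $d$ and $\lambda$. The first is the diffusion constant $\kappa>0$ of a neutral lineage. For $d\ge3$, three more constants $\theta_0,\theta_1,\theta_2>0$ are defined in~\eqref{theta} from the genealogy of three players: a parent, a neighbor it plays with, and a player displaced by the offspring. For $d=2$, we put $(\theta_0,\theta_1,\theta_2)=(1,0,0)$. Let
$$\begin{array}{l}
\alpha=\theta_0(a_{12}-a_{22})+\theta_1(a_{11}-a_{22})+\theta_2(a_{12}-a_{21}),\\[3pt]
\beta=\theta_0(a_{21}-a_{11})+\theta_1(a_{22}-a_{11})+\theta_2(a_{21}-a_{12}),
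\end{array}$$
and consider the equation
\begin{equation}\label{pde}
\partial_tu=\kappa\Delta u+f(u),\qquad f(u)=u(1-u)\big[\alpha(1-u)-\beta u\big].
\end{equation}
The time scale is $N=1/w$ when $d\ge3$. When $d=2$, it is a function $N(w)$, defined in~\eqref{N}, that lies between $c/w$ and $\log^C(1/w)/w$ for small $w$.

\begin{theorem}\label{th:pde}
Assume~\eqref{H}. Fix $p\in(0,1]$ and a continuous $u_0:\R^d\to[0,1]$. Suppose that initially the sites are independent, each is occupied with probability $p$, and a player at $x$ has type~1 with probability $u_0(x/\sqrt N)$. Then, for all $t>0$ and all continuous $\varphi$ with compact support,
$$N^{-d/2}\sum_x\varphi(x/\sqrt N)\,\ind\{\xi_{Nt}(x)=1\}\longrightarrow\rho\int\varphi(x)u(t,x)\,dx$$
in probability as $w\to0$, where $u$ is the solution of~\eqref{pde} starting from $u_0$.
\end{theorem}

The number of 1s is not a martingale for the neutral process. The idea is to weight each player by its reproductive value, the expected number of its descendants in the distant future. Because the contact process forgets its initial state, an extra birth creates no value. It only takes value from nearby players, and averaging this transfer gives $f$.

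The next two theorems concern the limit $t\to\infty$ at fixed $w$. In both, the initial law is a translation-invariant product measure with a positive density of each strategy.

\begin{theorem}\label{th:coex}
Assume~\eqref{H} and $\alpha,\beta>0$. For all sufficiently small $w>0$, the strategies coexist, and there is a translation-invariant stationary distribution under which both have infinitely many players. The same holds for all payoff matrices in a neighborhood of $wA$. Moreover,
$$\lim_{w\to0}\ \limsup_{t\to\infty}\ \bigg|P(\xi_t(0)=1)-\frac{\rho\alpha}{\alpha+\beta}\bigg|=0.$$
\end{theorem}

In particular, in every dimension $d\ge2$ and for every $\lambda>\lambda_c$, weak selection gives coexistence when $a_{11}=a_{22}<a_{12}=a_{21}$. This proves, for small payoffs, the planar coexistence observed in~\cite{KLM}.

\begin{theorem}\label{th:win}
Assume $d\ge3$ and $\lambda>\lambda_c$. For all sufficiently small $w>0$,
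$$\hbox{the 2s win if }\ \alpha<\min(0,\beta)\qquad\hbox{and}\qquad\hbox{the 1s win if }\ \beta<\min(0,\alpha).$$
\end{theorem}

For $d\ge3$, these two theorems cover every matrix except those with $\min(\alpha,\beta)=0$ or $\alpha=\beta<0$. Bistable games are included, and no monotonicity is assumed. When $\min(\alpha,\beta)<0$, the winner is given by the sign of
$$\alpha-\beta=(\theta_0+2\theta_1)(a_{11}-a_{22})+(\theta_0+2\theta_2)(a_{12}-a_{21}),$$
a rule of the form found in~\cite{T} for finite populations. We also obtain, along rays from the origin, the analogues for $d\ge3$ of the two phase diagrams simulated in~\cite{KLM}. Put $k_i=\theta_i/(\theta_0+\theta_i)\in(0,1)$.
\begin{itemize}
\item If $a_{12}=a_{21}=0$, the coexistence cone is $\{a_{11},a_{22}<0,\ k_1<a_{11}/a_{22}<1/k_1\}$.
\item If $a_{11}=a_{22}=0$, the coexistence cone is $\{a_{12},a_{21}>0,\ k_2<a_{12}/a_{21}<1/k_2\}$.
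\end{itemize}
Outside the closure of the cone and off the diagonal, the strategy with the larger of the two payoffs wins. Our last result is elementary. It confirms, for translation-invariant initial laws, the absence of coexistence on the line conjectured in~\cite{KLM}.

\begin{theorem}\label{th:line}
Let $d=1$. For all $\lambda,w,A$ and every translation-invariant initial law, the probability that a given finite interval contains both types tends to zero as $t\to\infty$.
\end{theorem}

Sections~\ref{sec:graph} and~\ref{sec:value} study the neutral process. The remaining sections prove the four theorems in order.

\section{Graphical representation and lineages}\label{sec:graph}

We assume~\eqref{H} until the end of Section~\ref{sec:win}. The constants $c,C>0$ do not depend on $w$ and may change from line to line. Balls $B(x,r)$ are Euclidean, and $B(r)=B(0,r)$. Put
$$\ell=\lceil\log^2(1/w)\rceil.$$
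A quantity is \emph{negligible} if it is $O(w^k)$ for every $k$, as is $e^{-c\ell}$. We write $\simeq$ and $\preceq$ for equality and inequality up to a negligible additive term. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We freely intersect polynomially many such events.

The process~\eqref{model} is constructed from Poisson processes of death marks and labeled arrows, as in~\cite[Section~3]{KLM}. For the neutral process, there are death marks at rate one at each site and arrows at rate $\lambda/2d$ along each oriented edge. We refer to all of these as marks. In either case, a chain of arrows starting or ending at a given point covers a distance $r$ in time $t$ with probability at most $e^{Ct-r}$. We call this bound \emph{finite speed}.

Let $\eta^\Sigma_t$ be a supercritical contact process starting from $\Sigma$, and $\tau^\Sigma$ its extinction time. We use the classical estimates
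\begin{gather}
P(t<\tau^\Sigma<\infty)\le Ce^{-ct},\qquad P(\tau^\Sigma<\infty)\le e^{-c|\Sigma|},\label{cp1}\\
P\big(\tau^{\{0\}}=\infty,\ \eta_t^{\{0\}}(x)\ne\eta_t^{\Z^d}(x)\big)\le Ce^{-ct}\quad\hbox{for }|x|\le ct.\label{cp2}
\end{gather}
See~\cite[Theorem~I.2.30]{L} for~\eqref{cp1}, and~\cite{DG,BG,D91} for~\eqref{cp2}.

In this section and the next, the process is neutral and time in the graphical representation runs backward from 0. Let $\HH_s$ be the $\sigma$-field of the marks up to time $s$. Following~\cite{N}, each point $(x,s)$ has an ordered \emph{list} of potential ancestors at each time $t\ge s$. The list starts as $(x)$. A death mark deletes the corresponding entry. An arrow $y\to z$ pointing at an entry $z$ inserts $y$ just after $z$, and only the first copy of each site is kept. The state of $(x,s)$ is the type of the first occupied entry of its list, or 0 if there is none. The set of entries is a contact process.

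A point is \emph{alive} if its list is never empty. Let $\bar\eta$ be the set of sites alive at time 0. For $x\in\bar\eta$, the \emph{lineage} $X^x_t$ is the first entry of the list of $(x,0)$ at time $t$ that is alive. Lineages make nearest neighbor jumps. After time $s$, the lineage of $x$ follows that of $(X^x_s,s)$, so lineages coalesce when they meet. Write $P^{x_1,\dots,x_k}$ for the law of the marks given that $x_1,\dots,x_k$ are alive. By Harris' inequality, this event has probability at least $\rho^k$.

The following renewal argument comes from~\cite{K,N} for one lineage and from~\cite{V} for two lineages on $\Z$. See~\cite{BCDG} for discrete time.

\begin{lemma}\label{lem:restart}
Let $k\le3$ and $s\ge0$. There is a random time $\sigma\ge s$, finite exactly when $x_1,\dots,x_k$ are all alive, such that $P(s+t<\sigma<\infty)\le Ce^{-ct}$. Given $\sigma<\infty$ and the marks up to time $\sigma$, the positions $y_i=X^{x_i}_\sigma$ are known and the later marks have law $P^{y_1,\dots,y_k}$.
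\end{lemma}

\begin{proof}
Put $t_1=s$. If one of the $k$ lists is empty at time $t_j$, stop and put $\sigma=\infty$. Otherwise, start new lists from their first entries, and let $t_{j+1}$ be the first time one of the new lists is empty. If $t_{j+1}=\infty$, stop and put $\sigma=t_j$. The $t_j$ are stopping times. Each trial succeeds with conditional probability at least $\rho^k$, and the duration of a failed trial has an exponential tail by~\eqref{cp1}. This gives the bound on $\sigma$. Once trial $j$ has begun, the event $\sigma=t_j$ says exactly that the $k$ first entries are alive, which gives the last assertion.
\end{proof}

We call this \emph{restarting} at time $s$. Two remarks will be used repeatedly.
\begin{itemize}
\item \emph{Looking ahead.} By~\eqref{cp1}, w.o.p.\ a point at time $s$ is alive if its list is nonempty at time $s+\ell$. Hence, for $s\le1/w$, a function of $\bar\eta\cap B(\ell^C)$ and of the lineages of these sites up to time $s$ agrees w.o.p.\ with an $\HH_{s+\ell}$-measurable variable.
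\item \emph{Steering.} An arrow $y\to x$ followed by a death mark at $x$ turns the list $(x)$ into $(y)$. We can thus prescribe the moves of up to three lineages during one unit of time, with a probability bounded below in terms of the number of moves.
\end{itemize}

Define \emph{renewal times} by restarting repeatedly, each restart taking place after an independent delay, uniform on $[1,2]$, from the previous renewal. For one lineage, the space-time increments between renewals are i.i.d. They have exponential tails, are nondegenerate by steering, and have the symmetries of the lattice. Let $p_t$ be the law of $X^0_t$ under $P^0$. It follows that $X^0_t/\sqrt t$ converges, with its second moments, to a centered Gaussian with covariance $2\kappa I$ for some $\kappa>0$. It also follows that $|X^0_t|\le\ell\sqrt{t+1}$ w.o.p.

\begin{lemma}\label{lem:pair}
Let $Y_t=X^x_t-X^y_t$. The following bounds hold under $P^{x,y}$.
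\begin{itemize}
\item[(a)] If $d\ge3$, the lineages coalesce with probability at most $C|x-y|^{-1/2}$. The probability that $0<|Y_t|\le s^{1/16}$ for some $t\in[s,s^2]$ is at most $Cs^{-1/32}$.
\item[(b)] If $d=2$ and $t\ge2$, then $Y_t\ne0$ with probability at most $C\log(2+|x-y|)/\log t$.
\item[(c)] If $d=2$, $\ep\in(0,1)$, $r$ is large enough, $|x-y|\ge r$ and $t=r^{2+4\ep}$, then $|Y_t|\le2r^{1+\ep}$ with probability at most $5\ep$.
\end{itemize}
\end{lemma}

\begin{proof}
At the joint renewal times, $Y$ is a Markov chain $(Z_n)$ absorbed at 0. The duration of a step and the distance covered during it have uniform exponential tails. Suppose $x-y=z$. Outside an event of probability $Ce^{-c|z|}$, both the event that $x,y$ are alive and the first step can be read from the marks within distance $|z|/3$ of $x$ or $y$. The same is true if the two lineages use independent marks. So the step from $z$, with its duration, is within $Ce^{-c|z|}$ in total variation of a fixed nondegenerate law having the symmetries of the lattice.

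Consider $h(z)=|z|^2$, or $h(z)=|z|^{-1/2}$ for $d\ge3$, or $h_\pm(z)=1+\log|z|\pm|z|^{-1/2}$ for $d=2$, with value 0 at the origin. By Taylor's formula, the mean increment of $h(Z_n)$ from $z$ is asymptotic to a positive multiple of $\Delta h(z)$. Thus, outside a fixed ball, $|Z_n|^2$ has drift at least $c$, while $|Z_n|^{-1/2}$ and $h_-(Z_n)$ are supermartingales and $h_+(Z_n)$ is a submartingale. By steering, each visit to that ball leads to absorption with probability at least $c$. The expected number of visits before absorption is therefore bounded.

Starting in $B(r)$, let $\nu$ be the number of steps until the chain is absorbed or leaves $B(r)$. Then
$$cE(\nu\wedge n)-C\le E|Z_{\nu\wedge n}|^2\le4r^2+Ce^{-cr}E(\nu\wedge n),$$
so $E\nu\le Cr^2$ for large $r$.

For (a), optional stopping shows that the chain goes from distance $r'$ to distance $r\ge1$ with probability at most $C(r/r')^{1/2}$. This gives the first bound. For the second, within $s^{1/2}$ steps the chain is absorbed or leaves $B(s^{1/8})$, except with probability $Cs^{-1/4}$. After leaving, it enters $B(2s^{1/16})$ with probability at most $Cs^{-1/32}$. Finally, outside an event of much smaller probability, none of the first $s^2$ steps has a duration or covers a distance larger than $s^{1/16}$.

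For (b), optional stopping for $h_-\ge0$ shows that the chain leaves $B(t^{1/4})$ before absorption with probability at most $C\log(2+|x-y|)/\log t$. It is neither absorbed nor out of this ball by time $t$ with probability at most $Ct^{-1/2}$.

For (c), stop the chain when it enters $B(\sqrt r)$ or after $\lceil t\rceil$ steps, and let $\pi$ be the probability that it enters. The mean square displacement is at most $Ct$. Optional stopping for $h_+$ and Jensen's inequality give
$$(\pi/2)\log r\le\log(1+C\sqrt t/r)+C,$$
so $\pi\le4\ep+o(1)$. Until it is stopped, the chain can be coupled with a random walk, durations included, with error $o(1)$. By the central limit theorem, the position of this walk at time $t$ is spread over distances of order $r^{1+2\ep}$. It lies in $B(3r^{1+\ep})$ with probability $o(1)$.
\end{proof}

Let $\G$ be the set of configurations in which every ball of radius $\ell^3$ centered at a site contains a player. Let $\zeta^r$ be the configuration at time 0 of the neutral process started from $\xi\in\G$ at time $r\le1/w$. Every site has $\ell$ players of $\xi$ within distance $C\ell^{7/2}$. So~\eqref{cp1} and~\eqref{cp2} imply that, for $t\le r-\ell^4$,
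\begin{equation}\label{alive}
\hbox{w.o.p., the point $(x,t)$ is occupied if and only if it is alive.}
\end{equation}
In particular, w.o.p.\ the type is constant along a lineage up to time $r-\ell^4$. All estimates on $\G$ are uniform. They remain true, with the same proofs, after one site is modified, so we may use them on both sides of a transition.

\begin{lemma}\label{lem:indep}
Let $k\le3$, $\ell^5\le r\le1/w$ and $\xi\in\G$. Let $\Omega$ be the event that the lineages of $x_1,\dots,x_k$ stay more than $\ell^8$ apart up to time $r$. Then, for all types $i_1,\dots,i_k$,
$$P^{x_1,\dots,x_k}\big(\Omega,\ \zeta^r(x_j)=i_j\hbox{ for all }j\big)\preceq\prod_jP^{x_j}(\zeta^r(x_j)=i_j).$$
\end{lemma}

\begin{proof}
Let $n=\lfloor r-\ell^4\rfloor$ and $y_0=x$. Using only the marks within distance $\ell^2$ of $y_m$, let $y_{m+1}$ be the first entry of the list of $(y_m,m)$ at time $m+1$ whose own list is nonempty at time $m+\ell$. Abort if there is no such entry. At the end, compute the state of $(y_n,n)$ from $\xi$ and the marks within distance $\ell^5$. W.o.p., this procedure aborts if $x$ is not alive, and otherwise returns the lineage of $x$ at integer times and $\zeta^r(x)$.

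The event that it returns a given path and type depends only on the marks in the tube
$$\textstyle\bigcup_mB(y_m,\ell^5)\times[m,m+\ell^4+1].$$
Paths with steps at most $\ell^2$ that stay more than $\ell^8$ apart have disjoint tubes, so the corresponding events are independent. Sum over such paths and divide by $P(x_1,\dots,x_k\in\bar\eta)\ge\rho^k$.
\end{proof}

\section{Reproductive values and local equilibrium}\label{sec:value}

Let $\LL_w$ be the generator of~\eqref{model} and $P_t$ the neutral semigroup. For a function $\Phi$ of the configuration, $\Phi(x)=\Phi(x,\xi)$ is its value on $\xi$ seen from $x$. Write $\eta$ for the set of sites occupied in $\xi$, and put
$$\chi=\ind\{\xi(0)=1\},\qquad U_r=\rho^{-1}P_r\chi.$$
By~\eqref{alive}, $U_r(x)\simeq P^x(\zeta^r(x)=1)$ on $\G$ for $r\ge\ell^4$. We measure errors in a way that also controls the effect of changing one site.

\begin{definition}
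A function $\Phi$ has \emph{size} $\ep$ if $\Phi\simeq\sum_i\Phi_i$ on $\G$, where $\sum_i\|\Phi_i\|_\infty\le\ell^C\ep$, and each $\Phi_i$ depends on a set of at most $\ell^C$ sites and vanishes when this set contains no 1. Its \emph{range} is the radius of a ball around 0 containing all these sets. A function is \emph{microscopic} if it is bounded by $\ell^C$, depends only on $B(\ell^C)$, and vanishes when this ball contains no 1.
\end{definition}

By finite speed, the sites outside $B(w^{-2})$ have a negligible total influence on the functions considered below. Negligible errors therefore remain negligible when a generator is applied. In particular,
\begin{equation}\label{pert}
\hbox{if $\Phi$ has size $\ep$, then $(\LL_w-\LL_0)\Phi$ has size $w\ep$.}
\end{equation}

\begin{lemma}\label{lem:size}
Let $w^{-1/2}\le r\le r+s\le1/w$ and $t\le1/w$.
\begin{itemize}
\item[(a)] If $\Phi$ is microscopic, then $P_t\Phi$ has size 1 and range $\ell^C\sqrt{t+1}$. For $U_r$, the sets in the definition can be taken to be balls of radius $\ell^5$.
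\item[(b)] $U_{r+s}(x)-U_r(0)$ has size $(1+|x|+\sqrt s)/\sqrt r$. Also, $|U_r(x)-U_r(0)|\preceq C|x|/\sqrt r$ on $\G$.
\item[(c)] If $Z$ is $\HH_s$-measurable and $|Z|\le1$, then
$$E\big(Z;\,\zeta^{r+s}(x)=1\big)-E\big(Z\,U_r(X^x_s);\,x\in\bar\eta\big)$$
has size $1/\sqrt r$. In particular, so does $U_{r+s}-p_s*U_r$.
\end{itemize}
In (b) and (c), the range is at most $|x|+\ell^C\sqrt{r+s}$.
\end{lemma}

\begin{proof}
For $t\le\ell^4$, the first claim follows from finite speed. For larger $t$, condition on $\HH_{t-\ell^4}$. For each site on which $\Phi$ depends, keep those of the first $\ell$ entries of its list that lie within distance $\ell\sqrt{t+1}$ of the site. By~\eqref{cp1} and~\eqref{alive}, w.o.p.\ the first occupied entry, if there is one, has been kept. The state of each entry is w.o.p.\ determined within distance $\ell^5$. This represents $P_t\Phi$ as an average of functions of the required form.

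Next, let $\sigma$ be the first renewal of the lineage of $x$ after time $r-2\ell^4$. W.o.p.\ $\sigma\le r-\ell^4$, so
\begin{equation}\label{rep}
U_r(x)\simeq E^x\big(U_{r-\sigma}(X^x_\sigma);\,\sigma\le r-\ell^4\big).
\end{equation}
For $t\le2\ell^4$, $U_t(y)$ depends on $B(y,\ell^5)$ only, up to a negligible error. This completes (a).

By steering, the law of a space-time renewal step dominates a positive multiple of the uniform law on $\{0,1\}^d\times[1,2]$. W.o.p., the first $\lfloor cr\rfloor$ steps end before time $r/2$ and a positive fraction of them are drawn from this component. Translating their sum by $(x,s)$ thus changes its law by at most $C(|x|+s)/\sqrt r$ in total variation, up to a negligible term. The same bound then holds for the laws of $(X_\sigma,r-\sigma)$ in~\eqref{rep}. This proves (b) with $s$ in place of $\sqrt s$.

For (c), restart at time $s$. The first expectation is $\simeq E(Z\,U_{r+s-\sigma}(X^x_\sigma);\,\sigma\le s+\ell)$, and w.o.p.\ $|X^x_\sigma-X^x_s|\le\ell^2$. The weak form of (b) now gives (c). Finally, (c) with $Z=1$ and the weak form of (b) at equal times give (b).
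\end{proof}

For $v\in\eta\setminus\{0\}$, define
$$V_r(v,\eta)=\frac1\rho\sum_xP\big(\hbox{in the list of $x$ at time $r$, $v$ is the first entry in $\eta\setminus\{0\}$ and 0 precedes $v$}\big),$$
and put $V_r(v,\eta)=0$ for other $v$. Thus $\rho V_r$ is the expected number of descendants that a newborn at the origin takes away from $v$. We also put
$$R=w^{-3/4},\qquad F=\frac1R\int_R^{2R}U_r\,dr.$$
The formal sum $\sum_xF(x)$ represents the total reproductive value of the 1s.

\begin{lemma}\label{lem:value}
Write $\|V\|^2=E\big((\sum_v|V(v,\bar\eta)|)^2\big)$.
\begin{itemize}
\item[(a)] There is $V\ge0$ with $\|V\|<\infty$ and $\|V_r-V\|=O(r^{-1/3})$. For $v\in\bar\eta$ adjacent to the origin, $V(v,\bar\eta)\ge c$.
\item[(b)] There is $\hat V(v,\eta)\in[0,\ell^C]$, depending only on $\eta\cap B(\ell^C)$ and vanishing for $v$ outside this set, such that $\|\hat V-V\|=O(R^{-1/3})$ and the following holds on $\G$. Up to a negligible error, adding a type $i$ player at the empty origin changes $\sum_xF(x)$ by
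\begin{equation}\label{D}
\sum_v\hat V(v,\eta)\big(\ind\{i=1\}-\chi(v)\big).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
The new player changes $\zeta^r(x)$ only if the origin precedes all occupied entries in the list of $x$. On $\G$, lists that are nonempty but have no occupied entry make a negligible contribution. This gives~\eqref{D} with $U_r,V_r$ in place of $F,\hat V$.

In particular, let $\xi$ have a 1 at $v$ and 2s on the rest of $\eta\setminus\{0\}$, and let $\xi'$ have an additional 2 at the origin. Then
$$V_r(v,\eta)=\sum_x\big(U_r(x,\xi)-U_r(x,\xi')\big).$$
In the representation of Lemma~\ref{lem:size}(a), only balls containing both 0 and $v$ contribute to this sum. So on $\G$, up to a negligible error, $V_r$ has the locality and boundedness properties in (b). We obtain $\hat V$ by averaging nonnegative local versions over $r\in[R,2R]$.

The sum is unchanged when $U_r$ is replaced by $p_s*U_r$. Lemma~\ref{lem:size}(c) therefore gives
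$$\textstyle\sum_v|V_{r+s}(v,\eta)-V_r(v,\eta)|\le\ell^C/\sqrt r\quad\hbox{on }\G.$$
This concerns only the neutral process, so we may apply it with $w=1/2r$. By~\eqref{cp1}, w.o.p.\ $\bar\eta$ agrees on $B(w^{-2})$ with the occupied set of an element of $\G$. Moreover, $\sum_vV_r\le Cr^d$ always. Hence $\|V_{r+s}-V_r\|\le r^{-1/2}\log^Cr$ for $s\le r$. Summing over dyadic scales proves both convergence statements.

Finally, let $v\sim0$. With probability at least $c$, the list of $(0,r-1)$ at time $r$ is $(0,v)$. On this event, every $x$ whose list at time $r-1$ begins with 0 is counted in $V_r(v,\eta)$. By translation invariance, the expected number of such $x$ is the probability that a list is nonempty, which is at least $\rho$. By independence, $V_r(v,\eta)\ge c$.
\end{proof}

By~\eqref{model} and~\eqref{D}, to first order in $w$, selection changes the value of the 1s through births at the origin at rate $wb$, where $b$ is the microscopic function
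$$b=\frac{\lambda}{(2d)^2}\sum_{x\sim0}\sum_{z\sim x}\sum_v\ind\{0\notin\eta,\ x,z\in\eta\}\,\hat V(v,\eta)\,a_{\xi(x)\xi(z)}\big(\chi(x)-\chi(v)\big).$$
Accordingly, define a finite measure on marks and triples $(x,z,v)$ by
$$Q(\,\cdot\,)=\frac{\lambda}{(2d)^2}\sum_{x\sim0}\sum_{z\sim x}\sum_vE\big(\ind\{0\notin\bar\eta,\ x,z\in\bar\eta\}\,V(v,\bar\eta);\ \cdot\,\big).$$
Define $\hat Q$ in the same way from $\hat V$. The two measures differ by $O(R^{-1/3})$ in total variation. Let $\Pi_t$ be the partition of the three labels $x,z,v$ produced by coalescence up to time $t$. Put $q(t)=Q(\Pi_t=x|z|v)$ and, for $d\ge3$,
\begin{equation}\label{theta}
\theta_0=Q(\Pi_\infty=x|z|v),\qquad\theta_1=Q(\Pi_\infty=xz|v),\qquad\theta_2=Q(\Pi_\infty=x|zv).
\end{equation}

\begin{lemma}\label{lem:q}
If $d\ge3$, then $\theta_0,\theta_1,\theta_2>0$. If $d=2$, then $q(t)\ge(\log t)^{-C}$ for large $t$.
\end{lemma}

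\begin{proof}
Take $(x,z,v)=(e_1,2e_1,-e_1)$, for which $V\ge c$. With positive probability, the list of the origin is killed at once and the three lineages are steered into any prescribed partition, with the blocks as far apart as we wish. For $d\ge3$, Lemma~\ref{lem:pair}(a) concludes the proof.

For $d=2$, let $\ep=\rho/60$. By Harris' inequality, conditioning a third site to be alive multiplies probabilities by at most $1/\rho$. Start three lineages at mutual distances at least $r$, with $r$ large, and restart at time $r^{2+4\ep}$. By Lemma~\ref{lem:pair}(c), with probability at least $1/2$ their distances at the renewal are at least $r^{1+\ep}$. After $C\log\log t$ successful stages, the elapsed time exceeds $t$.
\end{proof}

We can now choose the scales. Let $K=\exp(\log^{1/4}(1/w))$, which exceeds every power of $\ell$. Put $t_j=K^{-j}/w$ and $n=\lceil\log K\rceil$. Since $q$ is nonincreasing and bounded, Lemma~\ref{lem:q} gives $\prod_{j=1}^nq(t_{j+1})/q(t_{j-1})\le\ell^C$. As $\ell^{C/n}\to1$, we can choose $T\in\{t_1,\dots,t_n\}$ so that, with $S=T/K$,
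\begin{equation}\label{T}
q(S)/q(KT)\to1,\qquad wT\le1/K,\qquad\log(1/wT)\le C\log^{1/2}(1/w).
\end{equation}
This choice avoids the need for exact asymptotics of $q$, whose analogue for random walks is an important step in~\cite{CMP}. Set
\begin{equation}\label{N}
\gamma=1\ \hbox{ if }d\ge3,\qquad\gamma=q(T)\ \hbox{ if }d=2,\qquad N=1/w\gamma,\qquad U=U_T.
\end{equation}
The function $U$ serves as the local frequency of the 1s.

\begin{proposition}\label{prop:local}
Uniformly on $\G$, we have $P_Tb=\gamma(f(U)+o(1))$. If $d\ge3$, there is also a function $\Phi$ of size $K^{-1/2}$ and range $\ell^C\sqrt T$ such that
\begin{equation}\label{rare}
P_Tb\preceq(\alpha+o(1))U+CU^2+\Phi.
\end{equation}
\end{proposition}

\begin{proof}
Write $\zeta=\zeta^T$ and $I_y=\ind\{\zeta(y)=1\}$. By~\eqref{alive},
$$P_Tb\simeq\int a_{\zeta(x)\zeta(z)}(I_x-I_v)\,d\hat Q.$$
On $\{\Pi_S=\pi\}$, the integrand is w.o.p.\ a multilinear polynomial, without constant term, in the indicators of the blocks of $\pi$. It vanishes when $x$ and $v$ are in the same block. If the indicators were independent with mean $u$, its mean would be $u(1-u)$ times
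\begin{equation}\label{table}
\begin{array}{ll}
(a_{12}-a_{22})(1-u)-(a_{21}-a_{11})u&\hbox{for }\pi=x|z|v,\\
a_{11}-a_{22}&\hbox{for }\pi=xz|v,\\
a_{12}-a_{21}&\hbox{for }\pi=x|zv.
\end{array}
\end{equation}

There are at most $\ell^C$ triples. For each of them, by looking ahead, the density of $\hat Q$ on $\{\Pi_S=\pi\}$ may be treated as $\HH_{S+\ell}$-measurable. By Lemma~\ref{lem:size}(b) and (c), for $y=x,z,v$,
\begin{equation}\label{one}
\hat Q(\Pi_S=\pi,\ I_y=1)-\hat Q(\Pi_S=\pi)\,U\quad\hbox{has size }K^{-1/2}.
\end{equation}
Let $\mathcal N$ be the event that lineages from two different blocks of $\Pi_S$ come within distance $\ell^8$ during $[S,T]$. Restart one lineage per block at time $S+\ell$ and apply Lemma~\ref{lem:indep}. Off $\mathcal N$, the conditional law of the indicators is bounded above by a product law with means $U_{T-\sigma}(X^y_\sigma)$. By Lemma~\ref{lem:size}(b), w.o.p.\ each mean differs from $U$ by a function of size $K^{-1/2}$. Thus, replacing the indicators on $\{\Pi_S=\pi\}$ by independent ones with mean $U\wedge1$ costs at most
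\begin{equation}\label{cost}
C\hat Q(\Pi_S=\pi,\ \mathcal N)+\ell^CK^{-1/2}.
\end{equation}

\emph{The case $d\ge3$.} By Lemma~\ref{lem:pair}(a), $\hat Q(\mathcal N)\le\ell^CS^{-1/32}$. Since $\hat Q(\Pi_S=\pi)\to Q(\Pi_\infty=\pi)$, the first claim follows from~\eqref{table} and~\eqref{cost}.

For~\eqref{rare}, apply~\eqref{one} to the linear terms of the polynomials. Their total coefficient tends to $f'(0)=\alpha$. Each remaining term is bounded by $CI_yI_{y'}$ with $y,y'$ in different blocks. Off $\mathcal N$, the product bound shows that it contributes at most $CU^2$ plus a function of size $K^{-1/2}$. On $\mathcal N$, up to a negligible error, it contributes at most
$$C\hat Q\big(\mathcal N,\ \xi\hbox{ has a 1 in }B(X^y_{T-\ell^4},\ell^5)\big).$$
As a function of $\xi$, this has size $S^{-1/32}\le K^{-1/2}$.

\emph{The case $d=2$.} By~\eqref{H}, the integrand equals $a_{11}(I_x-I_v)$ on $xz|v$ and $a_{12}(I_x-I_v)$ on $x|zv$. By~\eqref{one}, these partitions contribute $O(\ell^CK^{-1/2})=o(\gamma)$. Since $q(S)\sim\gamma$, it remains to show that
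$$\hat Q(\Pi_S=x|z|v,\ \mathcal N)=o(\gamma).$$
For one of the three pairs, let $j$ be the first of the times $S,S+1,\dots$ at which the two lineages are within distance $2\ell^8$. On $\mathcal N$, w.o.p.\ $j\le T$ for some pair. Decompose according to the value of $j$, look ahead, and restart this pair at time $j+\ell$. W.o.p.\ the distance at the renewal is at most $3\ell^8$. By Lemma~\ref{lem:pair}(b), the pair then coalesces before time $KT$ with conditional probability at least $1/2$. Hence
$$\hat Q(\Pi_S=x|z|v,\ \mathcal N)\le6\big(q(S)-q(KT)\big)+O(R^{-1/3}),$$
which is $o(\gamma)$ by~\eqref{T}.
\end{proof}

\section{Proof of Theorem~\ref{th:pde}}

From now on, time runs forward and $\xi_t$ is the process with selection. We first estimate its generator by the perturbed test function method~\cite{PSV}. Let $\varphi$ be smooth, supported in $B(1/w)$, and bounded by a constant together with its first three derivatives. Put
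$$\la\varphi,\Phi\ra=\sum_x\varphi(x)\Phi(x),\qquad\bar\varphi(y)=\max_{0\le j\le3}\ \sup_{|x-y|\le\ell^{C}\sqrt T}T^{j/2}|D^j\varphi(x)|,$$
where the radius $\ell^C\sqrt T$ is fixed larger than three times all the ranges that occur below. If $\Phi$ has size $\ep$, then on $\G$, up to negligible errors,
\begin{equation}\label{sum}
|\la\varphi,\Phi\ra|\le\ell^C\ep\la\bar\varphi,\chi\ra,\quad\hbox{and a transition at $y$ changes $\la\varphi,\Phi\ra$ by at most }\ell^C\ep\bar\varphi(y).
\end{equation}
Let $2\kappa_wRI$ be the covariance of $p_R$, so that $\kappa_w\to\kappa$. Define
$$G=\int_0^TP_tb\,dt,\qquad\Psi_\varphi=\la\varphi,F+wG\ra.$$
By Lemma~\ref{lem:size}(a), the correction $wG$ has size $wT\le1/K$.

\begin{lemma}\label{lem:gen}
On $\G$,
$$\big|\LL_w\Psi_\varphi-\kappa_w\la\Delta\varphi,F\ra-w\la\varphi,P_Tb\ra\big|\preceq w\ell^CK^{-1}\la\bar\varphi,\chi\ra.$$
If a transition at $y$ changes $\sum_xF(x)$ by $D$, then up to a negligible error it changes $\Psi_\varphi$ by $\varphi(y)D+O(\ell^CK^{-1}\bar\varphi(y))$.
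\end{lemma}

\begin{proof}
We have $\LL_0F=(U_{2R}-U_R)/R$. Using Lemma~\ref{lem:size}(c), Taylor's formula, and Lemma~\ref{lem:size}(c) again, we replace $\LL_0\la\varphi,F\ra$ successively by
$$R^{-1}\la p_R*\varphi-\varphi,U_R\ra,\qquad\kappa_w\la\Delta\varphi,U_R\ra,\qquad\kappa_w\la\Delta\varphi,F\ra.$$
By~\eqref{sum}, the total error is at most $\ell^C(R^{-3/2}+R^{1/2}T^{-3/2})\la\bar\varphi,\chi\ra$, and the prefactor is $w^{9/8-o(1)}$.

By Lemma~\ref{lem:size}(a), $F$ is a sum of functions of balls of radius $\ell^5$ inside $B(\ell^C\sqrt R)$. So a transition at $y$ changes $\la\varphi,F\ra$ by $\varphi(y)D+O(\ell^C\sqrt{R/T}\,\bar\varphi(y))$. Both terms are negligible unless there is a 1 within distance $\ell^C$ of $y$, and in the error term $\bar\varphi$ may be evaluated at this 1. Expanding the exponential in~\eqref{model} and using~\eqref{D},
$$(\LL_w-\LL_0)\la\varphi,F\ra\simeq w\la\varphi,b\ra+O\big(w\ell^C\sqrt{R/T}\la\bar\varphi,\chi\ra\big).$$
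Finally, $\LL_0G=P_Tb-b$, and $(\LL_w-\LL_0)G$ has size $1/K$ by~\eqref{pert}. Adding these contributions proves the first claim. The second follows from the above and from~\eqref{sum} applied to $wG$.
\end{proof}

The block construction will need estimates that hold under arbitrary boundary conditions. By a \emph{process in a box} $\Lambda$, we mean that the sites of $\Lambda$ are updated from the graphical representation of~\eqref{model}, while the states outside $\Lambda$ are arbitrary predictable functions of the past. The process on $\Z^d$ is one example. A configuration is \emph{dense} in a set if every ball of radius $\ell$ centered at a site of this set contains a player.

\begin{lemma}\label{lem:holes}
Let $\ell^2\le r'\le r\le\ell^C\sqrt N$. Consider a process in $\Lambda\supset B(r+\ell^4)$, initially dense in $B(r')$. W.o.p., $\xi_t$ agrees on $B(r')$ with an element of $\G$ for all $t\le w^{-2}$, and is dense in $B(r)$ for all $t\in[N,w^{-2}]$.
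\end{lemma}

\begin{proof}
Fix $\lambda'\in(\lambda_c,\lambda)$. For small $w$, the occupied set dominates a contact process with parameter $\lambda'$ restricted to $\Lambda$. By finite speed, the restriction can be ignored near $B(r)$ for a time $2\ell^2$.

Each $x\in B((r'+\ell)\wedge r)$ initially has $\ell$ players within distance $C\ell^{3/2}$. By~\eqref{cp1}, w.o.p.\ the contact process started from one of them survives. Its descendants keep $B(x,\ell^3)$ occupied up to time $2\ell^2$. By~\eqref{cp2}, duality and~\eqref{cp1}, they also meet $B(x,\ell)$ w.o.p.\ at each fixed time in $[\ell^2,2\ell^2+1]$. An empty ball of radius $\ell$ stays empty for a time $\ell^{-d}$ with probability at least $c$, so this holds simultaneously at all times in $[\ell^2,2\ell^2]$. Now iterate. The radius of the dense region gains $\ell$ every $\ell^2$ units of time until it reaches $r$, and $\ell r=o(N)$.
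\end{proof}

In the situation of this lemma, we evaluate our functions on the configuration obtained by filling the outside of $B(r')$ with 2s. This configuration is w.o.p.\ in $\G$. Transitions near or beyond the boundary have a negligible effect on any function whose range keeps it well inside the ball. The estimates on $\G$ can therefore be used in Dynkin's formula. On the exceptional event, all quantities are polynomially bounded. For example, Dynkin's formula for $P_{r-s}\Phi$, with~\eqref{pert} and Lemma~\ref{lem:size}(a), gives
\begin{equation}\label{duh}
E\Phi(y,\xi_{t+r})=E\,P_r\Phi(y,\xi_t)+O(\ell^Cwr)
\end{equation}
for microscopic $\Phi$, $r\in\{R,T\}$ and $y$ well inside the ball.

Let $\hat U$ be a local version of $U$, with range $\ell^C\sqrt T=o(\sqrt N)$, truncated to $[0,1]$. Put
$$u^w(t,x)=\hat U(\lfloor x\sqrt N\rfloor,\xi_{Nt}).$$

\begin{proposition}\label{prop:pde}
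For all $\tau,r,\ep>0$, there is $M>r$ with the following property. Consider a process in a box containing $B((M+1)\sqrt N)$, initially dense in $B(M\sqrt N)$. Let $u$ be a solution of~\eqref{pde} with values in $[0,1]$ such that $u(0,\cdot)=u^w(0,\cdot)$ on $B(M-1)$. Then
$$P\big(|u^w(t,x)-u(t,x)|>\ep\big)\to0\quad\hbox{as }w\to0,$$
uniformly in $t\le\tau$, $|x|\le r$, and the initial and boundary conditions. If $d\ge3$, this probability is negligible.
\end{proposition}

\begin{proof}
Let $g_t$ be the centered Gaussian density with covariance $2\kappa_wtI$. We first note that, on $\G$,
\begin{equation}\label{smooth}
U=g_T*F+o(1).
\end{equation}
Indeed, $U=p_{T/2}*U_{T/2}+o(1)$ by Lemma~\ref{lem:size}(c). The Lipschitz bound of Lemma~\ref{lem:size}(b) and the central limit theorem allow us to replace $p_{T/2}$ by $g_{T/2}$. For $s\in[R,2R]$, we then have $U_{T/2}=p_{T/2-s}*U_s+o(1)$, and $\sum_x|g_{T/2}*p_{T/2-s}-g_T|(x)\to0$.

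Let $\psi$ be a smooth cutoff equal to one on $B(1)$ and to zero outside $B(2)$. Fix a large $M_0$. For a site $x\in B((M-1-2M_0)\sqrt N)$ and $s\le t\le\tau N$, put
$$\varphi_s(y)=g_{T+t-s}(y-x)\,\psi\big((y-x)/M_0\sqrt N\big).$$
Then $\sum_y\bar\varphi_s\le\ell^C$, $\max\bar\varphi_s\le C(T+t-s)^{-d/2}$ and $\sum_y|\partial_s\varphi_s|\le C/(T+t-s)$. Also, $\sum_y|\partial_s\varphi_s+\kappa_w\Delta\varphi_s|\le\ep_0/N$, where $\ep_0$ denotes a quantity that tends to zero as $M_0\to\infty$.

Apply Dynkin's formula to $\Psi_{\varphi_s}(\xi_s)$. The correction $wG$ contributes $O(\ell^C/K)$ to the boundary terms and to the integrated time derivative. Lemma~\ref{lem:gen}, Proposition~\ref{prop:local} and~\eqref{smooth} then give
\begin{equation}\label{mild}
\bigg|\hat U(x,\xi_t)-g_t*\hat U(x,\xi_0)-\frac1N\int_0^tg_{t-s}*f(\hat U)(x,\xi_s)\,ds\bigg|\le\ep_0+o(1)+|\mathcal E|.
\end{equation}
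Here functions on the lattice are extended to be piecewise constant, and the $o(1)$ is deterministic. The variable $\mathcal E$ is the martingale term, stopped when the conclusion of Lemma~\ref{lem:holes} fails, plus a term supported on that negligible event.

If $d\ge3$, the martingale has jumps at most $\ell^CT^{-d/2}$ and predictable quadratic variation at most $\ell^C\int_T^\infty s^{-d/2}ds$. By Burkholder's inequality, $\|\mathcal E\|_{L^k}\le C_kw^{1/5}$ for every $k$.

If $d=2$, we use that nearby players usually have the same type. By~\eqref{D} and the Cauchy-Schwarz inequality, each transition at the origin has $D^2\preceq H$, where $H$ is the microscopic function
$$H=\bigg(\sum_v\hat V(v,\eta)\bigg)\sum_{z\in\eta,\,|z|\le1}\ \sum_v\hat V(v,\eta)\ind\{\xi(v)\ne\xi(z)\}.$$
To bound $P_RH$, look ahead and restart the lineages of $z$ and $v$ at time $\ell$. W.o.p.\ they are then within distance $\ell^C$, and they have the same type if they coalesce by time $R/2$. Lemma~\ref{lem:pair}(b) and $\|\hat V\|\le C$ give $P_RH\le C\log\ell/\log R$ on $\G$. By~\eqref{duh}, the same bound holds for $EH(y,\xi_s)$ when $s\ge R$. Since $\sum_y\varphi_s(y)^2\le C/(T+t-s)$, Lemma~\ref{lem:gen} yields
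$$E\mathcal E^2\le C\,\frac{\log\ell\ \log(N/T)}{\log R}+\ell^C\big(R/T+K^{-2}\big),$$
which tends to zero by~\eqref{T}.

Now rescale~\eqref{mild}, subtract the integral form of~\eqref{pde}, and truncate the heat kernel at distance $M_0$. The difference $|u^w-u|(t,x)$ is at most $\ep_0+o(1)+|\mathcal E|$, plus $C$ times the time integral of an average of $|u^w-u|$ over $B(x,M_0)$. If $M=r+(n+2)M_0+2$, we can iterate this inequality $n$ times and obtain
$$|u^w-u|(t,x)\le(C\tau)^n/n!+e^{C\tau}(\ep_0+o(1))+\mathcal E',$$
where $\|\mathcal E'\|_{L^k}\le e^{C\tau}\sup\|\mathcal E\|_{L^k}$. Choose $n$ and $M_0$ large and apply Markov's inequality.
\end{proof}

We now prove the theorem. The initial configuration is w.o.p.\ dense in $B(1/w)$. Types are assigned independently of the occupied set and of the marks, so $EF(x,\xi_0)=u_0(x/\sqrt N)+o(1)$ for $|x|=O(\sqrt N)$. As $F$ is bounded and has range $o(\sqrt T)$, Chebyshev's inequality and~\eqref{smooth} give $u^w(0,x)\to u_0(x)$ in probability. By Proposition~\ref{prop:pde} and continuous dependence on the initial data, $u^w(t,x)\to u(t,x)$ in probability, uniformly over $(t,x)$ in compact subsets of $(0,\infty)\times\R^d$.

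Finally, for smooth $\varphi$, apply Dynkin's formula to
$$N^{-d/2}\big\la\varphi(\cdot/\sqrt N),P_{T-s}\chi\big\ra(\xi_{Nt-T+s}),\qquad0\le s\le T.$$
The total drift is $O(\ell^CwT)$ and the martingale has variance $O(\ell^CTN^{-d/2})$. Both tend to zero. The initial value converges to $\rho\int\varphi\,u(t,\cdot)$, and the final value is the sum in the theorem. Continuous $\varphi$ follow by approximation. \qed

\section{Proof of Theorem~\ref{th:coex}}

As in~\cite{DN,CDP}, we combine the limiting equation with a comparison with oriented percolation. In those works, the independence of distant blocks comes from a dual process for the model with selection, which we do not have. The next lemma replaces it.

\begin{lemma}\label{lem:dom}
Fix $\xi_0$ and $t$. Let $\Lambda_1,\Lambda_2,\dots$ be disjoint finite boxes and let $E_j$ be a set of configurations on $\Lambda_j$. Suppose that every process in $\Lambda_j$ started from $\xi_0$ belongs to $E_j$ at time $t$ with probability at most $\ep$. Then, for the process on $\Z^d$, the indicators of these events are stochastically dominated by independent Bernoulli variables with mean $\ep$.
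\end{lemma}

\begin{proof}
Let $\LL^\omega$ be the generator in $\Lambda_j$ with boundary condition $\omega$. There are finitely many such generators. Let $W_j$ solve the finite system of differential equations
$$\partial_sW_j+\max_\omega\LL^\omega W_j=0,\qquad W_j(t,\cdot)=\ind_{E_j}.$$
Choosing a maximizing $\omega$ as a function of $(s,\xi_{s-})$ gives a process in $\Lambda_j$ along which $W_j$ is a martingale. Hence $0\le W_j\le1$ and $W_j(0,\xi_0)\le\ep$.

Let $\Gamma$ be the multilinear extension to $[0,1]^k$ of an increasing function on $\{0,1\}^k$. A transition changes at most one of the $W_j$, and $\Gamma$ is affine and increasing in each coordinate. Therefore
$$(\partial_s+\LL_w)\Gamma(W_1,\dots,W_k)=\sum_j\partial_j\Gamma\cdot(\partial_s+\LL_w)W_j\le0.$$
It follows that $E\Gamma(\ind_{E_1},\dots,\ind_{E_k})\le\Gamma(\ep,\dots,\ep)$, which is the required domination.
\end{proof}

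We set up the construction for two cases at once:
$$\hbox{(I)}\ \ \alpha,\beta>0\hbox{ and }u^*=\frac{\alpha}{\alpha+\beta},\qquad\qquad\hbox{(II)}\ \ d\ge3,\ \alpha<\min(0,\beta)\hbox{ and }u^*=0.$$

\begin{lemma}\label{lem:AW}
There are $r_0,\delta_0>0$ such that the solutions of~\eqref{pde} with values in $[0,1]$ and with $\int_{B(r_0)}|u(0,x)-u^*|\,dx\le\delta_0$ converge to $u^*$, uniformly on compact sets and uniformly in the initial data.
\end{lemma}

\begin{proof}
We use two results of Aronson and Weinberger~\cite{AW}, for solutions with values in $[0,1]$ and a reaction term vanishing at 0 and 1. First, if the reaction term is positive on $(0,a)$ and has a positive derivative at 0, every nonzero solution has $\liminf u\ge a$ locally uniformly. Second, if it is bistable with positive integral, there are $a<1$ and $r<\infty$ such that the solution starting from $a\ind_{B(r)}$ tends to one locally uniformly.

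In case (I), take $r_0=1$ and $\delta_0=|B(1)|\min(u^*,1-u^*)/2$. Since $|f(u)|\le C\min(u,1-u)$, comparison with the heat equation shows that $u$ and $1-u$ are at least $c\ind_{B(1)}$ at time one. Apply the first result and the comparison principle to both.

In case (II), $\int_0^1f=(\alpha-\beta)/12<0$. Lowering $\beta$ increases $f$, so by comparison we may assume $\alpha<\beta<0$. The second result then applies to $1-u$. Take $r_0=r+1$, then a small time $t_0$, then a small $\delta_0$. Comparison with the heat equation gives $u(t_0,\cdot)\le1-a$ on $B(r)$.
\end{proof}

Fix $\delta>0$ with $2\delta|B(r_0)|\le\delta_0$. Choose $\tau\ge1$ so that the solutions in Lemma~\ref{lem:AW} are within $\delta/2$ of $u^*$ on $B(r_0+\sqrt d)$ from time $\tau$ on. Let $M$ be given by Proposition~\ref{prop:pde} for $(2\tau,r_0+\sqrt d,\delta/2)$. We treat $\sqrt N$ as an integer, since rounding it affects no estimate. There is a \emph{seed} at $x\in\Z^d$ at time $Nt$ if
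$$\xi_{Nt}\hbox{ is dense in }B(x\sqrt N,M\sqrt N)\qquad\hbox{and}\qquad\int_{B(x,r_0)}|u^w(t,y)-u^*|\,dy\le\delta_0.$$
Consider a process in a box containing $B(x\sqrt N,(M+d+1)\sqrt N)$, starting with a seed at $x$. By Proposition~\ref{prop:pde},
\begin{equation}\label{step1}
P\big(|u^w(t,y)-u^*|>\delta\big)\le\ep_w\quad\hbox{for }t\in[\tau,2\tau]\hbox{ and }|y-x|\le r_0+\sqrt d.
\end{equation}
Here and below, $\ep_w$ denotes a quantity that tends to zero with $w$ and is negligible for $d\ge3$. Markov's inequality and Lemma~\ref{lem:holes} then give
\begin{equation}\label{step2}
P\big(\hbox{at time $\tau N$ there are seeds at all $x'$ with }\|x'-x\|_\infty\le1\big)\ge1-\ep_w.
\end{equation}

Let $J$ be a fixed even integer larger than $2(M+d+2)$ in case (I), and let $J=8\ell$ in case (II). Put
$$T_*=2J\tau N,\qquad\Lambda_m=\sqrt N\big(mJe_1+[-J,J)^d\big).$$
Consider the sites $(m,n)$ with $n\ge0$ and $m+n$ even, with edges from $(m,n)$ to $(m\pm1,n+1)$. The boxes $\Lambda_m$ of a given level $n$ are disjoint.
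\begin{itemize}
\item The site $(m,n)$ is \emph{good} if at time $nT_*$ there is a seed at one of the points $(mJ\pm J/2)e_1$.
\item It is \emph{successful} if at time $(n+1)T_*$ there are seeds at all lattice points of $mJe_1+[-J/2,J/2]^d$. In case (II), we also require that the center of $\Lambda_m$ is not of type~1 at that time.
\end{itemize}
Both properties depend only on the configuration in $\Lambda_m$, and success at $(m,n)$ makes $(m\pm1,n+1)$ good. By iterating~\eqref{step2}, a good site fails with probability at most $\ep_w$ under any boundary condition. The additional requirement in case (II) is checked in Lemma~\ref{lem:kill} below.

Apply Lemma~\ref{lem:dom} level by level. On an enlarged probability space, we obtain an independent site percolation with density $1-\ep_w$ in which every good open site is successful. The levels $n,n+1,\dots$ are independent of the process up to time $nT_*$.

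The sites of level 0 are good independently and with the same positive probability. Indeed, the proof of Theorem~\ref{th:pde} with $p=1$ and $u_0\equiv u^*$ provides a fully occupied seed, and every finite fully occupied pattern has positive probability.

Let $\mathcal D$ be the number of levels from which an open path leads to $(m,n)$. For $k\le n$, the event $\{\mathcal D=k\}$ depends on the levels $n-k,\dots,n$, and the contour argument of~\cite{D84} gives
\begin{equation}\label{contour}
P(\mathcal D=k)\le(C\ep_w^c)^{k+1}.
\end{equation}
For each $j$, the probability that between 1 and $j$ sites of level 0 are joined to $(m,n)$ tends to zero as $n\to\infty$. This is because a backward cluster of such a size dies at the next step with probability bounded below. Therefore
\begin{equation}\label{miss}
P\big(\mathcal D=n+1\hbox{ and $(m,n)$ is not successful}\big)\to0\quad\hbox{as }n\to\infty.
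\end{equation}

Now assume (I). By~\eqref{contour} and~\eqref{miss}, for all large $n$ there is a seed at the origin at time $(2n+1)T_*$ with probability at least $1-\ep_w$. A seed contains both types. Otherwise $u^w\simeq0$ or $u^w\simeq1$ on $B(r_0)$, contrary to the choice of $\delta_0$. Two given players live for a further time $2T_*$ with probability $e^{-4T_*}$, so the strategies coexist.

A limit point of the Ces\`aro averages of the law of $\xi_t$ is stationary, translation invariant, and gives positive probability to the presence of both types. This event cannot be entered from its complement, so conditioning on it preserves stationarity. By translation invariance, both types then have infinitely many players.

For fixed $w$, the finitely many values $W_j(0,\cdot)$ in Lemma~\ref{lem:dom} are continuous in the payoff matrix. With the same seeds and boxes, the argument therefore applies to all matrices near $wA$.

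Finally, we use~\eqref{step2} at most $4J$ more times, and then~\eqref{step1} and Lemma~\ref{lem:holes}. For every large $t$, with probability at least $1-\ep_w$, we have $|\hat U(0,\xi_t)-u^*|\le\delta$, and the process agrees on $B(M\sqrt N)$ with an element of $\G$ during $[t,t+T]$. By~\eqref{duh} with $\Phi=\chi$ and $r=T$,
$$\limsup_{t\to\infty}|P(\xi_t(0)=1)-\rho u^*|\le\delta+o(1)\quad\hbox{as }w\to0.$$
Since $\delta$ is arbitrarily small, the proof is complete. \qed

\section{Proof of Theorem~\ref{th:win}}\label{sec:win}

By symmetry, we may assume that we are in case (II). The limiting equation only shows that the 1s become rare. To show that they disappear, we use that the errors in Lemma~\ref{lem:gen} and~\eqref{rare} are proportional to the number of 1s.

\begin{lemma}\label{lem:kill}
Let $\delta$ be small enough. For any process in $\Lambda_0$ for which $(0,0)$ is good, $P(\xi_{T_*}(0)=1)$ is negligible.
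\end{lemma}

\begin{proof}
By~\eqref{step2}, w.o.p.\ there are seeds throughout $[-4\ell,4\ell]^d$ at all times $j\tau N$ with $J\le j\le2J$. Let $t\in[T_*-\ell N,T_*]$. By Lemma~\ref{lem:holes} and~\eqref{step1}, w.o.p.\ $\xi_t$ agrees on $B(4\ell\sqrt N)$ with an element of $\G$, and $\hat U(\cdot,\xi_t)\le\delta$ on $B(3\ell\sqrt N)$. For a small fixed $a>0$, take
$$\varphi(x)=\exp\big(-a\sqrt{1+|x|^2/N}\big)\,\psi(x/\ell\sqrt N).$$
Up to negligible terms, $\bar\varphi\le C\varphi$ and $|\Delta\varphi|\le Ca\varphi/N$, and $\varphi$ changes by a factor $1+o(1)$ over distances $\ell^C\sqrt T$.

We claim that $\la\varphi,\chi\ra\preceq C\la\varphi,F\ra$. In the neutral process, $\zeta^r(x)=1$ whenever the list of $x$ at time $r$ begins with a 1. With probability at least $\rho^2$, this list is nonempty and its first entry is alive. That entry is then $X^x_r$, which w.o.p.\ is within distance $\ell\sqrt{r+1}$ of $x$. Thus $U_r$ dominates the convolution of $\chi$ with a kernel of mass $\rho/2$ supported in $B(\ell\sqrt{r+1})$, which proves the claim.

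By the claim, \eqref{sum} and Lemma~\ref{lem:size}(c), both $\la\varphi,U\ra$ and $\Psi_\varphi$ are $\simeq(1+o(1))\la\varphi,F\ra$. Lemma~\ref{lem:gen} and~\eqref{rare} now give, w.o.p.\ at time $t$,
$$N\LL_w\Psi_\varphi\preceq\big(\alpha+Ca+C\delta+o(1)\big)\Psi_\varphi\preceq(\alpha/2)\Psi_\varphi,$$
provided $a$ and $\delta$ are small. Take expectations and integrate over the time interval, whose length is $\ell N$. Since $\Psi_\varphi$ is polynomially bounded and $\alpha<0$, we get $E\Psi_\varphi(\xi_{T_*})\preceq w^{-C}e^{\alpha\ell/2}$, which is negligible. As $\chi(0)\preceq C\Psi_\varphi$ on $\G$, the lemma follows.
\end{proof}

The comparison with percolation therefore holds in case (II) with a negligible $\ep_w$. Let $\mu_n=P(\xi_{nT_*}(0)=1)$, and let $y$ be the center of $\Lambda_m$. Suppose that $\mathcal D=k\le n$ and that $y$ has type~1 at time $(n+1)T_*$. Then some site $v$ has type~1 at time $(n-k)T_*$ and is joined to $y$ by a chain of arrows.

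Condition on the process up to time $(n-k)T_*$. The event $\{\mathcal D=k\}$ still satisfies~\eqref{contour}, and the chain has probability at most $\min(1,e^{C(k+1)T_*-|v-y|})$. Apply the Cauchy-Schwarz inequality to these two events and sum over $v$. With translation invariance and~\eqref{miss}, this gives
$$\mu_{n+1}\le\sum_{k=0}^nC\big((k+1)T_*\big)^d(C\ep_w^c)^{(k+1)/2}\,\mu_{n-k}+o(1)\quad\hbox{as }n\to\infty.$$
Since $T_*\le w^{-2}$ and $\ep_w$ is negligible, the coefficients sum to at most $1/2$ for small $w$. Hence $\limsup\mu_n\le\frac12\limsup\mu_n$, and $\mu_n\to0$.

Between two multiples of $T_*$, the density of 1s grows by a factor at most $e^{CT_*}$, so it tends to zero. The occupied set dominates a supercritical contact process, so the density of 2s stays bounded away from zero. \qed

\section{Proof of Theorem~\ref{th:line}}

Let $n_k(t)$ be the number of changes of type when the players in $[1,k]$ are read from left to right. This number cannot increase, except by one through a birth from outside the interval, which happens at a bounded rate.

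Call a player \emph{$j$-isolated} if the nearest players on its two sides are within distance $j$ and both have the opposite type. Let $\iota_j(t)$ be the probability that the origin carries such a player. The death of a $j$-isolated player in $[j+1,k-j]$ lowers $n_k$ by two, so
$$2(k-2j)\int_0^t\iota_j(s)\,ds\le k+Ct.$$
Letting $k\to\infty$ shows that $\int_0^\infty\iota_j\le1/2$.

If $n_j(t)\ge2$, there are three players of alternating types in $[1,j]$. With probability at least $c_j>0$, all the other players in this interval die by time $t+1$, and nothing else happens there until time $t+2$. The middle player is then $j$-isolated during $[t+1,t+2]$. Hence
$$c_jP(n_j(t)\ge2)\le j\int_{t+1}^{t+2}\iota_j(s)\,ds\longrightarrow0,$$
and $\limsup_tEn_j(t)\le1$ for every $j$. By translation invariance, $En_{jk}(t)\ge kP(n_j(t)\ge1)$. Since $k$ is arbitrary, $P(n_j(t)\ge1)\to0$. \qed

\end{document}
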